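# Geometric Representation of Misclassified High Dimension Low Sample Size Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dimension grows and the sample sizes stay fixed, two training samples settle at the vertices of two regular simplices. We ask what the data look like on the rare occasions when a consistent classifier makes an error. For spherical Gaussian populations we answer this question for the support vector machine, and find its exact error exponent. There are three regimes of signal strength, in which the simplices stay aligned, slide past one another, or are pulled out of shape. For equal sample sizes and variances, the machine has the best exponent among invariant rules only in the first regime, whereas standard distance weighted discrimination has it at every signal strength. With power-law tails the order of the two methods can be reversed.

## 1 Introduction

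High Dimension, Low Sample Size (HDLSS) data have a rigid geometry. Hall, Marron and Neeman (2005) showed, under moment and mixing conditions, that as the dimension $d$ grows a rescaled sample of fixed size approaches a regular simplex. They deduced when the support vector machine (SVM), distance weighted discrimination (DWD) and the centroid rule (CRD) classify correctly with probability tending to one.

For equal sample sizes the three rules have the same limiting hyperplane, so this picture cannot rank them. Simulations with spherical Gaussian data favour DWD over the SVM (Marron, Todd and Ahn, 2007). Hall, Marron and Neeman explained this informally: DWD averages small perturbations of the vertices, while the SVM responds to their extremes. However, small perturbations do not cause errors. A consistent rule errs only when the geometric representation fails. This suggests the question studied here: *is there a second geometric representation, valid conditionally on a misclassification?*

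For spherical Gaussian data there is, and it separates the rules. Let the means be $\mu d^{1/2}$ apart, and take equal sample sizes and a common variance $\sigma^2$. Up to an explicit value of $\mu$, which is close to $2\sigma$ for large samples, all three rules fail in the same way. Beyond it the SVM has a more probable, asymmetric way to fail, and its error probability exceeds that of DWD by a factor exponential in $d$.

Earlier work with fixed sample sizes has weakened the conditions for the representation (Ahn *et al.*, 2007), corrected for imbalance (Qiao *et al.*, 2010; Nakayama, Yata and Aoshima, 2017), and compared limiting normal directions (Bolivar-Cime and Marron, 2013). Nakayama (2026a, b) treats the SVM under spiked covariances and under contamination by outliers. Hall and Pham (2010) prove optimality properties of centroid classifiers. When the sample size is proportional to $d$, limiting error rates are given by Kammoun and Alouini (2020) for the SVM, and by Huang and Yang (2019), using the replica method, for a family that includes DWD.

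Closer to our question, Cao, Gu and Belkin (2021) give exponential bounds on the risk of the maximum margin rule for typical training samples, with unspecified constants in the exponent. Braca *et al.* (2023) study large deviations as the number of test observations grows. We know of no earlier determination of the exponents or conditional geometries found below. The general principle that a rare event occurs in its least costly way is classical (Csiszár, 1984). Our task is to solve the resulting non-convex minimization problems.

Section 2 sets up the problem, and Section 3 gives the representation for the SVM. The rules are compared in Section 4. Proofs are in Section 5.

## 2 Gaussian Shapes and Their Cost

Fix $m,n\ge2$ and $\mu,\sigma,\tau>0$. Let $X_1,\dots,X_m$ and a new datum $Z$ come from a normal population on $\mathbb R^d$ with covariance $\sigma^2I_d$. Let $Y_1,\dots,Y_n$ come from one with covariance $\tau^2I_d$. All $K=m+n+1$ points are independent, and the population means are $\mu d^{1/2}$ apart. We rescale space by $d^{-1/2}$ throughout, so that $EX-EY=\mu e$ for a unit vector $e$.

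Let $\xi_1,\dots,\xi_K$ be the vectors $(X_i-EX)/\sigma$, $(Y_j-EY)/\tau$ and $(Z-EX)/\sigma$. The *shape* of the data is $\omega=(a,G)$, where
$$a_k=\langle\xi_k,e\rangle,\qquad G_{kl}=\langle\xi_k,\xi_l\rangle-a_ka_l .$$
It determines the data and the two means up to a rigid motion. The vector $a$ is normal, and $dG$ is an independent Wishart matrix with $d-1$ degrees of freedom. So for $d>K$ the shape has density
$$c_d\,(\det G)^{-(K+2)/2}\exp\{-d\,I(\omega)\},\qquad I(\omega)=\tfrac12\big(\|a\|^2+\operatorname{tr}G-\log\det G-K\big), \tag{1}$$
on the set where $G$ is positive definite. The *cost* $I$ has compact level sets. Its only critical point is its zero, $a=0$, $G=I_K$, which is the usual geometric representation.

Each of the three rules chooses a hyperplane. The SVM (hard margin, with intercept) maximizes the smallest distance to the training data. DWD with exponent $p>0$ minimizes the sum of the inverse $p$th powers of these distances among separating hyperplanes; the standard choice is $p=1$. CRD perpendicularly bisects the segment between the sample means.

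Let $f$ be signed distance from the hyperplane, positive on the $X$ side, and let $w$ be the unit normal pointing to that side. Put $r_i=f(X_i)$ and $t_j=-f(Y_j)$. For each rule there are probability vectors $\alpha,\beta$, the *weights*, such that
$$\sum_i\alpha_iX_i-\sum_j\beta_jY_j=Lw,\qquad L=\sum_i\alpha_ir_i+\sum_j\beta_jt_j>0. \tag{2}$$
The rules are characterized by (2) together with the following conditions, the first two being Kuhn–Tucker conditions.

- **SVM:** for some $\gamma>0$, all $r_i,t_j\ge\gamma$, with equality wherever the weight is positive.
- **DWD:** all $r_i,t_j>0$, and the numbers $\alpha_ir_i^{p+1}$, $\beta_jt_j^{p+1}$ have one common value.
- **CRD:** the weights are uniform and $\bar r=\bar t$.

Write $\pi=\Pr\{f(Z)\le0\}$ for the error probability, taken over both the training data and $Z$. An *error shape* is a minimizer of $I$ on $\{f(Z)\le0\}$, and $\mathcal E$ denotes the minimum. Subscripts SVM, CRD and $p$ (for DWD) indicate the rule.

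**Proposition 1.** *For each rule, $-d^{-1}\log\pi\to\mathcal E$ as $d\to\infty$. Conditionally on an error, the distance from $\omega$ to the set of error shapes tends to zero in probability.*

## 3 Geometric Representation Given an Error

Define
$$A_0=\frac{\sigma^2}{m}+\frac{\tau^2}{n},\qquad A_1=\sigma^2+\tau^2,\qquad M_0=\frac{(2m+1)\sigma}{\{m(m+1)\}^{1/2}},$$
and two critical signal strengths
$$\mu_1^2=M_0^2+A_0,\qquad \mu_2^2=M_0^2+A_1 .$$
Let $g(x)=\frac12(x-1-\log x)$. Let $\psi_k(x)$ equal $kx^2/2$ for $x\ge0$ and $x^2/2$ for $x<0$.

**Theorem 1.** *In the model of Section 2, assume $\mu^2>\sigma^2/m-\tau^2/n$, so that $\pi_{\rm SVM}\to0$. Then $\mathcal E_{\rm SVM}$ is the minimum of*
$$\Phi=\frac{\psi_m(\gamma-z)}{\sigma^2}+\frac{\psi_n(\gamma+z-M)}{\tau^2}+\frac{z^2}{2\sigma^2}-\log\frac{2\gamma}{\mu}+g\Big(\frac{\mu^2-M^2}{A}\Big) \tag{3}$$
*over $\gamma>0$, $z\ge0$, $|M|<\mu$ and $A_0\le A\le A_1$. The error shapes of the SVM are as follows.*

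*(i) If $\mu\le\mu_1$ there is just one. It is also the only error shape of CRD, and $\mathcal E_{\rm SVM}=\mathcal E_{\rm CRD}$. The samples are regular simplices with edge lengths $2^{1/2}\sigma$ and $2^{1/2}\tau$, the weights are uniform, and all edges between the samples have equal length.*

*(ii) If $\mu_1<\mu\le\mu_2$, then*
$$\mathcal E_{\rm SVM}=\frac12+\frac12\log\frac{m\mu^2}{4(m+1)\sigma^2}.$$
*There is one error shape for each pair of weight vectors with $\sigma^2\|\alpha\|^2+\tau^2\|\beta\|^2=\mu^2-M_0^2$. The samples are still regular simplices with the same edge lengths, but*
$$\|X_i-Y_j\|^2=4\sigma^2(1+m^{-1})+\sigma^2(1-2\alpha_i+\|\alpha\|^2)+\tau^2(1-2\beta_j+\|\beta\|^2).$$

*(iii) If $\mu>\mu_2$ there are $mn$ error shapes, differing only in their labelling. One vertex of each sample has weight one. Within each sample the edges at that vertex are lengthened, and the other edges are unchanged. As $\mu\to\infty$,*
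$$\mathcal E_{\rm SVM}\sim\frac{\mu^2}{2(4\sigma^2+\sigma^2/m+\tau^2)}.$$

*In cases (ii) and (iii), $\mathcal E_{\rm SVM}<\mathcal E_{\rm CRD}$.*

The weights locate the closest points of the two convex hulls. In case (i) these are the centroids. In case (ii) the simplices stay a fixed distance apart and slide sideways, so that the closest points move outwards as $\mu$ grows. They reach vertices at $\mu=\mu_2$, after which the simplices deform.

In the middle regime the exponent grows only logarithmically in $\mu$, and its formula involves neither $n$ nor $\tau$. An informal explanation is as follows. When every point is a support vector, $w$ is orthogonal to both simplices. If one direction within the simplices happens to lean towards $e$, only part of the signal, say $M$, survives along $w$. This accident costs about $\log(\mu/M)$. For large samples, carrying $Z$ across the hyperplane then costs about $M^2/(8\sigma^2)$. The sum is least at $M=2\sigma$, so the accident becomes worthwhile once $\mu$ exceeds about $2\sigma$.

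## 4 Comparison of Discrimination Methods

In this section $m=n$ and $\sigma=\tau$, and we choose units so that $\sigma=1$. All three rules are then consistent for every $\mu>0$, and
$$\mu_1^2=4+\frac2n+\frac1{n(n+1)} .$$
For Gaussian data, CRD minimizes the average of the two error probabilities among all rules invariant under rigid motions. This is classical (see Das Gupta, 1965), and a short proof is recalled in Section 5.3. Thus $\mathcal E_{\rm CRD}$ is the best exponent such a rule can have.

### 4.1 Distance weighted discrimination against the support vector machine

Define $q>0$ by
$$\mu^2=\frac2n\left\{\frac{(2n+1)^2q^2}{1+(2n+1)q}+\frac{(2n+1)q}{1+2nq}\right\}. \tag{4}$$
The right side increases with $q$, and $q=1$ corresponds to $\mu=\mu_1$. Put
$$U=\frac{(2n+1)q^2}{1+2nq},\qquad \kappa=\frac{p+1}{p+2+(2n+1)q},\qquad b=\frac{p+2}{p+1}\,q\,\kappa(1-\kappa).$$

**Theorem 2.** *In the Gaussian model with $m=n$ and $\sigma=\tau=1$, let $p>0$.*

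*(i) If $\mu\le\mu_1$, the three rules have the same exponent and the same error shape. If $\mu<\mu_1$, then as $d\to\infty$,*
$$\frac{\pi_p}{\pi_{\rm CRD}}\to\{(1-\kappa^2U)^2-b^2\}^{-(n-1)/2},\qquad \frac{\pi_{\rm SVM}}{\pi_{\rm CRD}}\to(1-U)^{-(n-1)} .$$
*The first limit lies strictly between one and the second.*

*(ii) If $\mu>\mu_1$, then $\mathcal E_{\rm SVM}<\mathcal E_p\le\mathcal E_{\rm CRD}$.*

So DWD beats the SVM by a constant factor below $\mu_1$, and by an exponential factor above it. For example, take $n=25$ and $q=0.1$, so that $\mu\approx0.64$. In the limit the SVM errs about 8.4 times as often as CRD, and standard DWD about 1.14 times as often.

### 4.2 The exponent $p$

Theorem 2 leaves open whether DWD merely postpones the transition. For the standard rule the transition never occurs. Call $p$ *efficient* for the sample size $n$ if, for every $\mu>0$, DWD has the same exponent and the same error shape as CRD. Let
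$$c_*=1\Big/\log\frac{1+\sqrt3}{2}\approx3.21 .$$

**Theorem 3.** *Consider the Gaussian model with $m=n$ and $\sigma=\tau=1$.*

*(i) Every $p\in(0,1]$ is efficient for every $n\ge2$.*

*(ii) Given $\epsilon\in(0,1)$, the following holds for all sufficiently large $n$. Every $p\le(1-\epsilon)c_*\log n$ is efficient. For every $p\ge(1+\epsilon)c_*\log n$ we have $\mathcal E_p<\mathcal E_{\rm CRD}$ for all sufficiently large $\mu$.*

As $\mu\to\infty$, $\mathcal E_{\rm CRD}\sim\mu^2/(8+4/n)$. Hence the ratio of the SVM exponent to that of standard DWD tends to $(4n+2)/(5n+1)$. For strong signals and large samples, the SVM needs about 25% more dimensions to reach the same very small error probability.

### 4.3 Power-law tails

The informal argument of Hall, Marron and Neeman was intended for all populations satisfying their fourth moment and mixing conditions. In that generality its conclusion is false.

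**Theorem 4.** *Let $m=n\ge2$. Before rescaling, let the coordinates of the two populations be $\pm\mu/2$ plus independent copies of a variable $\varepsilon$ with mean zero and variance one. Assume $\Pr(|\varepsilon|>x)\sim Cx^{-\nu}$, where $C>0$ and $\nu>4$. If*
$$\frac1{n-1}-\frac1n<\mu^2<\Big(\frac n{n-1}\Big)^{1/(p+1)}\frac1{n-1}-\frac1n, \tag{5}$$
*then $\pi_{\rm SVM}=O(d^{2-\nu})$, while $\pi_p$ and $\pi_{\rm CRD}$ are at least a positive multiple of $d^{1-\nu/2}$ for large $d$. The statements about the SVM and CRD do not need the upper bound in (5).*

Here errors come from training points of unusually large norm. In the range (5), one such point can defeat DWD but not the SVM.

## 5 Technical Details

### 5.1 Large deviations and the cost of a profile

When $G$ is positive definite the points are affinely independent. Each hyperplane and its weights are then unique, and by the maximum theorem they depend continuously on $\omega$.

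By Laplace's principle applied to (1), $\omega$ satisfies a large deviation principle with rate $I$. Moving $Z$ slightly in the direction $-w$ leaves the hyperplane unchanged. So $I$ has the same infimum on the open set $\{f(Z)<0\}$ as on the closed set $\{f(Z)\le0\}$. Since level sets are compact, removing a neighbourhood of the minimizers strictly increases the infimum. This proves Proposition 1.

Put
$$z=f(EX),\quad z'=-f(EY),\quad \zeta=f(Z),$$
$$M=z+z'=\mu\langle w,e\rangle,\quad s=\mu^2-M^2,\quad A=\sigma^2\|\alpha\|^2+\tau^2\|\beta\|^2 .$$
Then $A_0\le A\le A_1$. Also $s>0$, by (2) and the positive definiteness of $G$. Call $(\alpha,\beta,r,t,z,z',\zeta)$ the *profile* of the shape. Call any such list *admissible* if it satisfies the condition defining the rule, with $L>0$ and $|M|<\mu$.

**Lemma 1.** *Among shapes with a given admissible profile, exactly one has least cost, and that cost is*
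$$F=\sum_i\frac{(r_i-z)^2}{2\sigma^2}+\sum_j\frac{(t_j-z')^2}{2\tau^2}+\frac{(\zeta-z)^2}{2\sigma^2}-\log\frac L\mu+g\Big(\frac sA\Big). \tag{6}$$
*In this shape the projections of the $\xi_k$ on $w^\perp$ have Gram matrix*
$$I_K+(s/A-1)uu^{\rm T},\qquad u=A^{-1/2}(\sigma\alpha,-\tau\beta,0). \tag{7}$$

*Proof.* Write $\mu e=Mw+s^{1/2}w'$, with $w'$ a unit vector orthogonal to $w$. Let $\Xi$ have rows $\xi_k$, and let $\Pi$ be the projection on $e^\perp$. Then
$$2I=\operatorname{tr}\Xi\Xi^{\rm T}-\log\det(\Xi\Pi\Xi^{\rm T})-K.$$
This is unchanged if $\Xi$ is multiplied on the left by an orthogonal matrix with first row $u^{\rm T}$.

By (2), the new first row is $A^{-1/2}(Lw-\mu e)$. It lies in the plane of $w$ and $w'$, and its $w'$ component is $-(s/A)^{1/2}$. Its projection on $e^\perp$ has squared length $L^2s/(\mu^2A)$. Let $y$ be the vector of $w'$ components of the other $K-1$ rows, and let $\Gamma$ be the Gram matrix of their projections off the plane. A Gram–Schmidt step, as in Bartlett's decomposition, gives $\det(\Xi\Pi\Xi^{\rm T})=L^2s\det\Gamma/(\mu^2A)$. The first three terms of (6) add up to $\frac12\|\Xi w\|^2$. Therefore
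$$I=F+\tfrac12\|y\|^2+\tfrac12\{\operatorname{tr}\Gamma-\log\det\Gamma-(K-1)\}.$$
Thus $I\ge F$, with equality exactly when $y=0$ and $\Gamma=I_{K-1}$. These conditions determine the shape and give (7).

Conversely, given an admissible profile, choose $w,w'$ as above and set $f(x)=\langle w,x-EX\rangle+z$. Give the points the $w$ components prescribed by $r,t,\zeta$. Take $\Xi w'=-(s/A)^{1/2}u$, and give the components off the plane the Gram matrix $I_K-uu^{\rm T}$. Then (2) holds, so the rule selects $f$, and the shape has the given profile and cost $F$. ∎

In Theorems 1–3 the usual representation has $2Lf(Z)=\mu^2+\tau^2/n-\sigma^2/m>0$. Since $I$ has no other critical point, every error shape has $\zeta=0$. It also has $z\ge0$, for otherwise replacing $\zeta$ by $z$ would lower (6). Hence *error shapes correspond one-to-one to admissible profiles that minimize $F$ subject to $\zeta=0$ and $z\ge0$.*

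### 5.2 Derivation for the SVM

For an SVM profile, $\min r_i=\min t_j=\gamma$ and $L=2\gamma$. Therefore
$$\tfrac12\sum_i(r_i-z)^2\ge\psi_m(\gamma-z),\qquad \tfrac12\sum_j(t_j-z')^2\ge\psi_n(\gamma-z'), \tag{8}$$
and $F\ge\Phi$. If $\gamma\ge z'$, the second inequality is an equality exactly when all $t_j=\gamma$. If $\gamma<z'$, it is an equality exactly when one $t_j$ equals $\gamma$ and the others equal $z'$. The first inequality behaves in the same way. We minimize $\Phi$, and then check that the minimum is attained by profiles.

The first four terms of (3) form a strictly convex, coercive, continuously differentiable function of $(\gamma,z,M)$. Let $h(M)$ be its minimum over $\gamma>0$ and $z\ge0$. At the minimizing point put $W=\psi_m'(\gamma-z)/\sigma^2$ and $V=\psi_n'(\gamma-z')/\tau^2$, where $z'=M-z$. Then $h$ is strictly convex, $h'(M)=-V$, and
$$W+V=1/\gamma,\qquad W-V\le z/\sigma^2,\quad\text{with equality if }z>0. \tag{9}$$
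It follows that $\gamma>z$. This is trivial if $z=0$, and otherwise (9) gives $W>0$.

Solving (9) with $V=0$ gives
$$\gamma^2=\sigma^2(1+1/m),\quad z=\sigma^2/\gamma,\quad M=M_0,\quad h(M_0)=\tfrac12-\log(2\gamma/\mu). \tag{10}$$
So $h$ is least at $M_0$, and $\gamma-z'$ has the sign of $M_0-M$. Moreover $h(-M)>h(M)$ for $M>0$, because $\psi_n(x+M)>\psi_n(x-M)$ for $x>0$.

Let $g_*(s)$ be the minimum of $g(s/A)$ over $A\in[A_0,A_1]$. It is attained only at the point of this interval nearest to $s$. The derivative $g_*'$ is continuous, negative for $s<A_0$, zero on $[A_0,A_1]$ and positive for $s>A_1$.

A minimizer of $h(M)+g_*(\mu^2-M^2)$ exists, is nonnegative, and satisfies
$$h'(M)=2Mg_*'(s). \tag{11}$$
Since $h'(0)<0$, it is positive. Thus $M-M_0$ has the sign of $g_*'(s)$. As $\mu^2=M^2+s$, there are just three possibilities.

1. $M<M_0$ and $s<A_0$, so $\mu<\mu_1$. Here $A=A_0$ and $\gamma>z'$. The minimum is attained exactly by uniform weights with all $r_i=t_j=\gamma$.
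2. $M=M_0$ and $A_0\le s\le A_1$, so $\mu_1\le\mu\le\mu_2$. Here $A=s$ and $\gamma=z'$. The minimum is attained exactly when all $r_i=t_j=\gamma$, with any weights giving this $A$. Its value is given by (10).
3. $M>M_0$ and $s>A_1$, so $\mu>\mu_2$. Here $A=A_1$ and $\gamma<z'$. The minimum is attained exactly when each weight vector is concentrated at one point and all $r_i=\gamma$, with $t_j=\gamma$ at the weighted point and $t_j=z'$ elsewhere.

All these profiles are admissible, so $\mathcal E_{\rm SVM}=\min\Phi$.

For a CRD profile put $\gamma=\bar r=\bar t$. Then (8) again holds, and $A=A_0$. Hence $\mathcal E_{\rm CRD}\ge\min\Phi$, strictly if $\mu>\mu_1$. If $\mu\le\mu_1$, the optimal SVM profiles are CRD profiles, and so give CRD error shapes.

CRD has only one error shape. Indeed its error set,
$$\langle Z-\tfrac12(\bar X+\bar Y),\bar X-\bar Y\rangle\le0,$$
is a half-space in the coordinates $(a,G+aa^{\rm T})$. In these coordinates $I$ has a convex domain and a positive definite Hessian, since
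$$\det G=\det\begin{pmatrix}1&a^{\rm T}\\a&G+aa^{\rm T}\end{pmatrix}.$$

In the third case $V<0<W$, so $z>0$ by (9). Solving (9) shows that $M$ increases with $\gamma$, and that
$$\frac{M}{h'(M)}=\tau^2+\sigma^2\,\frac{(4m+1)\gamma^2-\sigma^2}{m\gamma^2-(m+1)\sigma^2}.$$
So on $M>M_0$ the ratio $h'(M)/M$ increases to $1/B_1$, where $B_1=4\sigma^2+\sigma^2/m+\tau^2$. Equation (11) reads $h'(M)/M=1/A_1-1/(\mu^2-M^2)$, and therefore has only one root there. Since $B_1>A_1$, it also shows that $s$ stays bounded as $\mu\to\infty$. Hence $\mathcal E_{\rm SVM}\sim\mu^2/(2B_1)$.

It remains to read off the geometry. By (7),
$$\|X_i-X_k\|^2=2\sigma^2+(r_i-r_k)^2+\sigma^4(\alpha_i-\alpha_k)^2(s-A)/A^2,$$
and similarly for $Y$. This gives all the statements about edges within samples. In the first two cases, (7) also shows that the vectors $X_i-\sum_k\alpha_kX_k$, $Y_j-\sum_l\beta_lY_l$ and $Lw$ are mutually orthogonal. Their squared lengths are $\sigma^2(1-2\alpha_i+\|\alpha\|^2)$, $\tau^2(1-2\beta_j+\|\beta\|^2)$ and $4\gamma^2$. This gives the edges between samples, and completes the proof of Theorem 1. ∎

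### 5.3 The centroid rule

From now on $m=n$ and $\sigma=\tau=1$. Put $B=4+2/n$.

The optimal CRD profile has all $r_i=t_j=\gamma$. Stationarity of (6) in $\gamma,z,z'$ gives
$$n(\gamma-z)=\frac{1+q}{2\gamma},\qquad n(\gamma-z')=\frac{1-q}{2\gamma}=-kM, \tag{12}$$
where $q=\gamma z$ and $k=1/A_0-1/s$. These equations exclude $z=0$, and they yield
$$2n\gamma^2=1+(2n+1)q,\quad M=\frac{(2n+1)z}{n},\quad k=\frac{1-1/q}{B},\quad s=\frac{2(2n+1)q}{n(1+2nq)}. \tag{13}$$
The identity $\mu^2=M^2+s$ is now (4). Substitution in (6) gives $\mathcal E_{\rm CRD}\sim\mu^2/(2B)$ as $\mu\to\infty$.

Let $T=Z-\frac12(\bar X+\bar Y)$. In the shape constructed in Lemma 1, $T$ has $w$ component zero and $w'$ component $s^{1/2}/2$. Its component off the plane has squared length $1+1/(2n)$. By (13),
$$z^2\|T\|^2=U. \tag{14}$$

To see that CRD is the best invariant rule, give the mean difference a uniformly random direction. This does not change the error of an invariant rule. Either assignment of $Z$ produces groups of sizes $n+1$ and $n$. Apart from a common factor, the two likelihoods of the centred data are therefore the same increasing function of the distance between the resulting group means. The two squared distances differ by
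$$\Big\|\frac{n\bar X+Z}{n+1}-\bar Y\Big\|^2-\Big\|\bar X-\frac{n\bar Y+Z}{n+1}\Big\|^2=\frac{2n+1}{(n+1)^2}\big(\|Z-\bar Y\|^2-\|Z-\bar X\|^2\big).$$
So the Bayes rule is CRD.

### 5.4 Derivation of Theorem 2

Put $\theta=1/(p+1)$. The DWD condition says that, for some $\rho>0$,
$$r_i=\rho(n\alpha_i)^{-\theta},\qquad t_j=\rho(n\beta_j)^{-\theta}. \tag{15}$$
The optimal CRD profile has this form, so $\mathcal E_p\le\mathcal E_{\rm CRD}$.

For any DWD profile, $\min r_i\le\rho\le\bar r$ and $\min t_j\le\rho\le\bar t$. Thus (8) holds with $\gamma=\rho$. Concavity of $x^{1-\theta}$ gives $L\le2\rho$, with equality only for uniform weights. Hence $F\ge\mathcal E_{\rm SVM}$, and equality forces the profile to be a CRD profile. With Theorem 1, this proves the statements about exponents and error shapes.

Now let $\mu<\mu_1$, so that $q<1$, and let $\omega_*$ be the common error shape. We use Laplace's method at a boundary point (Breitung, 1994), in the following form. Suppose that $\phi$ is continuous, and smooth near $\omega_*$, and that $\omega_*$ is the only minimizer of $I$ on $\{\phi\le0\}$, with $\nabla I=-\ell\,\nabla\phi\ne0$ there. Suppose also that the Hessian $\mathcal H$ of $I+\ell\phi$, restricted to $(\nabla I)^\perp$, is positive definite. Then
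$$\Pr(\phi\le0)\sim C_d(\det\mathcal H)^{-1/2}, \tag{16}$$
where $C_d$ depends on the density and on $\omega_*$, but not otherwise on $\phi$.

We apply this to $\phi=f(Z)$. Moving $Z$ along $w$ in (6) shows that $\ell=z$. For CRD, $\mathcal H$ is positive definite by the convexity noted in Section 5.2.

Transform the rows of $\Xi$ orthogonally into three rows representing $\bar X,\bar Y,Z$, and $2n-2$ within-sample contrasts. Let $\omega_c$ be the shape of the first three rows. Together with $e$ they span a four-dimensional space. Choose an orthonormal basis of it, depending smoothly on $\omega_c$, whose first two vectors $w_0,w_1$ come from applying Gram–Schmidt to $D=\bar X-\bar Y$ and $T$. Let $C$ hold the coordinates of the contrasts in this basis, and let $\Gamma$ be the Gram matrix of their remaining components. Then $(\omega_c,C,\Gamma)$ are smooth coordinates, and
$$I=I_c(\omega_c)+\tfrac12\operatorname{tr}CC^{\rm T}+\tfrac12\{\operatorname{tr}\Gamma-\log\det\Gamma-(2n-2)\},$$
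where $I_c$ is the cost (1) for three rows.

The CRD score $\phi_0=\langle w_0,T\rangle$ depends only on $\omega_c$. Hence $C=0$ and $\Gamma$ is the identity at $\omega_*$. The first two columns of $C$ correspond isometrically to four vectors with zero sum:
$$x_i=\langle X_i-\bar X,w_0\rangle,\quad x_i'=\langle X_i-\bar X,w_1\rangle,\quad y_j=\langle\bar Y-Y_j,w_0\rangle,\quad y_j'=\langle\bar Y-Y_j,w_1\rangle .$$

Near $\omega_*$ the SVM has positive weights, so it is the case $\theta=0$ of (15). We treat the two rules together. Write $\alpha_i=1/n+\delta_i$ and $\beta_j=1/n+\eta_j$. Then
$$Lw=D+\sum_i\delta_i(X_i-\bar X)+\sum_j\eta_j(\bar Y-Y_j).$$
Let $O_k$ denote terms of order $k$ in $(\omega-\omega_*,\delta,\eta)$, and evaluate $\gamma$ and $\|T\|$ at $\omega_*$. We have $L=\|D\|+O_2$, and the second equation in (2) gives $\rho=L/2+O_2$. Since $r_i-\bar r=\langle X_i-\bar X,w\rangle$, centring (15) gives
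$$x_i+\frac{\delta_i}{2\gamma}=-n\theta\gamma\,\delta_i+O_2,$$
and likewise for $y$ and $\eta$. By the implicit function theorem the weights, and hence $\phi$, are smooth near $\omega_*$, with
$$\delta=-2\gamma\kappa x+O_2,\qquad \eta=-2\gamma\kappa y+O_2,\qquad \kappa=(1+2n\theta\gamma^2)^{-1}.$$
By (13) this is the $\kappa$ of Section 4.1. For the SVM it equals one.

Now $\phi=\langle w,T\rangle+\frac12(\bar r-\bar t)$. By (15), $\bar r=\rho\{1+\frac12n\theta(1+\theta)\|\delta\|^2\}+O_3$, and similarly for $\bar t$. Using $\phi_0=O_1$, we obtain
$$\phi=\phi_0-\kappa\|T\|\big(\langle x,x'\rangle+\langle y,y'\rangle\big)+\tfrac12\gamma(1+\theta)\kappa(1-\kappa)\big(\|x\|^2-\|y\|^2\big)+O_3 .$$
So $\mathcal H$ differs from its CRD counterpart only in the block for $(x,x',y,y')$. By (14), the identity matrix in that block is replaced by $n-1$ copies of each of the two matrices
$$\begin{pmatrix}1\pm b&-\kappa U^{1/2}\\-\kappa U^{1/2}&1\end{pmatrix},$$
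where $b=0$ for the SVM.

Since $q<1$, we have $q^2<U<1$. For DWD, $(1+\theta)\kappa<1$ gives $b<q(1-\kappa)$. Consequently
$$(1-\kappa^2U)^2-(1-U)^2\ge U(1-\kappa^2)^2>b^2 .$$
This shows both that the blocks are positive definite and that the limits are ordered as claimed. Formula (16) completes the proof. ∎

### 5.5 Derivation of Theorem 3

**Reduction to two inequalities.** By Theorem 2 we may assume $\mu>\mu_1$. Fix $k$ at its value in (13), so that $0<k<1/B$, and consider any DWD profile with $\zeta=0$.

Applying $x-1\ge\log x$ to $x=s(1-kA)/A$ gives
$$2g(s/A)\ge ks+\log(1-kA).$$
Define
$$Q=\min_{z,z'}\Big\{\sum_i(r_i-z)^2+\sum_j(t_j-z')^2+z^2-k(z+z')^2\Big\};$$
the expression in braces is strictly convex in $(z,z')$. If $Q>0$, then (6) and $Q\ge1+\log Q$ give
$$2F\ge k\mu^2+2\log\mu+1+\log\Psi,\qquad \Psi=Q(1-kA)/L^2. \tag{17}$$
At the optimal CRD profile, (17) is an equality. Indeed, there $k=1/A_0-1/s$, while (12) shows that its $(z,z')$ attains $Q$, and that $Q=1$.

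The ratio $\Psi$ is unchanged by scaling $(r,t)$, so take $\rho=1$. It suffices to prove that $Q>0$ and that $\Psi$ is least only at uniform weights. Put
$$S_Y=\sum_j(t_j-\bar t)^2,\qquad \Delta_Y=\sum_j(\beta_j-1/n)^2,\qquad L_Y=\sum_j\beta_jt_j,$$
and similarly for $X$. Then $L_X,L_Y\le1\le\bar r,\bar t$. Also put
$$\Delta=\Delta_X+\Delta_Y=A-A_0,\qquad H=\bar r^2+(1+1/n)(S_X+S_Y),\qquad v=(1-b_n)\bar r+b_n\bar t,$$
where $b_n=(n+1)/(2n+1)$. Note that $\Delta<2$. Completing squares gives
$$(1+1/n)Q=H-\vartheta v^2,\qquad \vartheta=\frac{M_0^2}{1/k-1/n-1/(n+1)}\in(0,1).$$
Since $1/k-A_0>4$, we have $1-kA\ge(1-kA_0)(1-\Delta/4)$, strictly if $\Delta>0$. Uniform weights give $H=v=1$ and $L=2$. Hence $p$ is efficient provided that, for all weights,
$$\text{(a)}\quad H\ge v^2,\qquad\qquad\text{(b)}\quad H(1-\Delta/4)\ge L^2/4 .$$

**Three estimates.** By convexity, $v^2-\bar r^2\le b_n(\bar t^2-1)$. So (a) holds whenever
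$$\bar t^2-1\le(2+1/n)S_Y. \tag{18}$$

Next let $\lambda=n^{-\theta}$ and $c=(1-\lambda)/(1-1/n)$. The function $x\mapsto(nx)^{-\theta}$ is convex, so on $(0,1]$ its chords through the point $x=1/n$ have slope at most $-c$. With the Cauchy–Schwarz inequality this gives
$$c\Delta_Y\le\sum_j(1/n-\beta_j)t_j=\bar t-L_Y\le(\Delta_YS_Y)^{1/2}. \tag{19}$$
The same holds for $X$, so $H\ge1+(1+1/n)c^2\Delta$.

Finally, $1-L_Y=n^{-1}\sum_j\chi(n\beta_j)$, where $\chi(x)=1+(1-\theta)(x-1)-x^{1-\theta}$. Since $\chi''$ is decreasing, so is $\chi(x)/(x-1)^2$. Comparison with $x=n$ gives
$$1-L_Y\ge c'\Delta_Y,\qquad c'=\max(1-\lambda-\theta,0). \tag{20}$$

**The case $p\le1$.** Here $c^2\ge(1+n^{-1/2})^{-2}\ge\{2(1+1/n)\}^{-1}$. Thus $H(1-\Delta/4)\ge(1+\Delta/2)(1-\Delta/4)\ge1$, which proves (b).

For (a), put $x_j=t_j/\bar t$ and $x_0=\min x_j$. Let $J=n^{-1}\sum(x_j-1)^2$, so that $J\ge(1-x_0)^2/(n-1)$. The power mean inequality gives $n^{-1}\sum t_j^{-2}\ge1$. Therefore
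$$\bar t^2\le\frac1n\sum_jx_j^{-2}=1+\frac1n\sum_j\frac{(x_j-1)^2(2x_j+1)}{x_j^2}\le1+\frac{3J}{x_0^2}.$$
By Cauchy–Schwarz, $x_0^2/3+(1-x_0)^2/(n-1)\ge1/(n+2)$. Hence
$$1-\bar t^{-2}\le\frac{J}{x_0^2/3+J}\le(n+2)J.$$
This says $\bar t^2-1\le(1+2/n)S_Y$, which implies (18). Part (i) follows.

**The case $p\le(1-\epsilon)c_*\log n$.** There are constants $\lambda_0<\lambda_1<\sqrt3-1$, depending only on $\epsilon$, such that $\lambda\le\lambda_0$ for large $n$.

By (19) and (20), inequality (b) follows from $(1+c^2\Delta)(1-\Delta/4)\ge(1-c'\Delta/2)^2$. This holds on $0\le\Delta\le2$ if
$$c^2/2+c'-c'^2/2\ge1/4 .$$
If $\theta\le0.01$, then $c\ge0.26$ and $c'\ge0.25$, which suffices. If $\theta>0.01$, then $c\ge3/4$ for large $n$, which also suffices.

For (a), suppose first that $\min t_j\le\lambda_1$. Then $H\ge\bar r^2+\{\max(\bar t-\lambda_1\bar r,0)\}^2$, and Cauchy–Schwarz gives
$$v^2\le\{b_n^2+(1-b_n+b_n\lambda_1)^2\}H .$$
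The factor in braces tends to $\{1+(1+\lambda_1)^2\}/4<1$.

Suppose instead that $\min t_j>\lambda_1$. On $[\lambda_1,\infty)$, the map $t\mapsto t^{-p-1}/n$ and its derivative are bounded in absolute value by $\Lambda=(p+1)\lambda_1^{-p-2}/n$. Since $\lambda\le\lambda_0<\lambda_1$, this bound tends to zero uniformly in $p$. We have $\Delta_Y\le\min(\Lambda,\Lambda^2S_Y)$, so (19) gives
$$\bar t^2-1=2(\bar t-1)+(\bar t-1)^2\le3\Lambda S_Y .$$
Thus (18) holds for large $n$.

**The case $p\ge(1+\epsilon)c_*\log n$.** For large $n$ we now have $1+(1+\lambda)^2>B$. Take all $r_i=z=1$, and
$$t_2=\dots=t_n=z'=\lambda+\frac1{1+\lambda}>1 .$$
Determine $t_1$ from $\sum t_j^{-p-1}=n$, so that $\lambda\le t_1\le1$. Then
$$(t_1-z')^2+z^2\le\frac{(z+z')^2}{1+(1+\lambda)^2}.$$
For large $\mu$, scale this profile so that $M^2=\mu^2-A$. By (6),
$$\mathcal E_p\le\frac{\mu^2}{2\{1+(1+\lambda)^2\}}+O(1)\qquad(\mu\to\infty).$$
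This is eventually smaller than $\mathcal E_{\rm CRD}\sim\mu^2/(2B)$. ∎

### 5.6 Derivation for power-law tails

We use two facts about averages of $d$ independent, identically distributed variables (Nagaev, 1979). First, if the variables are centred and have a finite moment of order $j\ge2$, the average exceeds a fixed positive level in absolute value with probability $O(d^{1-j})$. Second, under our tail assumption, $\Pr(\|\xi_k\|^2>1+x)\sim d\Pr(\varepsilon^2>xd)$ for each $x>0$.

Fix a small $\epsilon>0$. Outside an event of probability $O(d^{2-\nu})$,
$$|\langle\xi_k,\xi_l\rangle|\le\epsilon\quad(k\ne l),\qquad|\langle\xi_k,e\rangle|\le\epsilon,\qquad\|\xi_k\|^2\ge1-\epsilon. \tag{21}$$
For the first two bounds take $j=\nu-1$. The third fails with exponentially small probability. By independence, outside a further event of probability $O(d^{2-\nu})$, at most one $\|\xi_k\|^2$ exceeds $1+\epsilon$.

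Put $R_X=\sum\alpha_i^2\|\xi_i\|^2$ and $R_Y=\sum\beta_j^2\|\xi_{n+j}\|^2$. Under (21), the squared length of the vector in (2) is $\mu^2+R_X+R_Y+O(\epsilon)$, uniformly over all weights. The SVM minimizes this length. Comparison with uniform weights on $n-1$ points of ordinary norm gives $R_X\le1/(n-1)+O(\epsilon)$. Also $R_Y\ge(1-\epsilon)/n$. Hence, for small $\epsilon$,
$$2Lf(Z)=\mu^2+R_Y-R_X+O(\epsilon)>0 .$$
This proves the bound for the SVM.

For fixed $R>1$, the second fact and (21) show that each neighbourhood of the shape $a=0$, $G=\operatorname{diag}(R,1,\dots,1)$ has probability at least a positive multiple of $d^{1-\nu/2}$. By continuity, it suffices to show that CRD and DWD have $f(Z)<0$ at this shape for some $R$. There
$$f(Z)=z,\qquad r_i=z+\frac{\alpha_iG_{ii}}L,\qquad t_j=z'+\frac{\beta_j}L,\qquad z+z'=\frac{\mu^2}L .$$
For CRD these give $2Lz=\mu^2-(R-1)/n^2$, which is negative for large $R$.

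For DWD, symmetry gives $\beta_j=1/n$, $t_j=\rho$ and $\alpha_2=\dots=\alpha_n$. Since $L_X\le\rho=L_Y$, we have
$$\alpha_1^2R-\alpha_1\alpha_2=L\alpha_1(r_1-r_2)\le L\alpha_1r_1\le L^2/2,$$
where $L^2=\mu^2+\alpha_1^2R+(n-1)\alpha_2^2+1/n$. So $\alpha_1^2R$, $L$ and $\rho$ stay bounded as $R\to\infty$, and $\alpha_1\to0$. By (15), $\alpha_1r_1\to0$, and the same display then gives $\alpha_1^2R\to0$. It follows that
$$Lz=Lr_2-\alpha_2\to\frac{\mu^2+1/(n-1)+1/n}{1+\{n/(n-1)\}^\theta}-\frac1{n-1}.$$
This limit is negative by the upper bound in (5). ∎

## 6 Summary and Conclusions

For spherical Gaussian data, the geometric representation has a counterpart conditional on misclassification. For the SVM we have found it for all sample sizes $m,n\ge2$ and all variances, throughout the range $\mu^2>\sigma^2/m-\tau^2/n$. It loses its symmetry at $\mu_1$, and its simplices lose their regularity at $\mu_2$. With equal sample sizes and variances, standard DWD undergoes neither transition, and keeps the best invariant error exponent at every signal strength.

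These differences in exponent come entirely from atypical training samples, since on the typical configuration the three hyperplanes coincide. They are therefore sensitive to the tails of the populations, as Theorem 4 shows.

We have not determined the error shapes of DWD for unequal sample sizes or variances, or when $\mathcal E_p<\mathcal E_{\rm CRD}$. The ratios of error probabilities at $\mu=\mu_1$, and the corresponding theory for dependent coordinates, also remain open.

## References

[1] AHN, J., MARRON, J.S., MULLER, K.M. and CHI, Y.-Y. (2007). The high-dimension, low-sample-size geometric representation holds under mild conditions. *Biometrika*, 94, 760–766.

[2] BOLIVAR-CIME, A. and MARRON, J.S. (2013). Comparison of binary discrimination methods for high dimension low sample size data. *Journal of Multivariate Analysis*, 115, 108–121.

[3] BRACA, P. *et al.* (2023). Large deviations for classification performance analysis of machine learning systems. arXiv:2301.07104.

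[4] BREITUNG, K. (1994). *Asymptotic Approximations for Probability Integrals*. Lecture Notes in Mathematics 1592, Springer, Berlin.

[5] CAO, Y., GU, Q. and BELKIN, M. (2021). Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. arXiv:2104.13628.

[6] CSISZÁR, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12, 768–793.

[7] DAS GUPTA, S. (1965). Optimum classification rules for classification into two multivariate normal populations. *Annals of Mathematical Statistics*, 36, 1174–1184.

[8] HALL, P., MARRON, J.S. and NEEMAN, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B*, 67, 427–444.

[9] HALL, P. and PHAM, T. (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. arXiv:1002.4781.

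[10] HUANG, H. and YANG, Q. (2019). Large dimensional analysis of general margin based classification methods. arXiv:1901.08057.

[11] KAMMOUN, A. and ALOUINI, M.-S. (2020). On the precise error analysis of support vector machines. arXiv:2003.12972.

[12] MARRON, J.S., TODD, M.J. and AHN, J. (2007). Distance-weighted discrimination. *Journal of the American Statistical Association*, 102, 1267–1271.

[13] NAGAEV, S.V. (1979). Large deviations of sums of independent random variables. *Annals of Probability*, 7, 745–789.

[14] NAKAYAMA, Y. (2026a). Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. arXiv:2609.39173.

[15] NAKAYAMA, Y. (2026b). Outliers and the hard-margin linear SVM in high-dimension, low-sample-size settings. arXiv:2611.13869.

[16] NAKAYAMA, Y., YATA, K. and AOSHIMA, M. (2017). Support vector machine and its bias correction in high-dimension, low-sample-size settings. arXiv:1702.08019.

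[17] QIAO, X., ZHANG, H.H., LIU, Y., TODD, M.J. and MARRON, J.S. (2010). Weighted distance weighted discrimination and its asymptotic properties. *Journal of the American Statistical Association*, 105, 401–414.
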